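\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}{\overset{st}{\Rightarrow}}
\newcommand{\toP}{\overset{\mathbb{P}}{\to}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{An efficient approximate maximum likelihood estimator for a diffusion whose diffusion matrix loses rank transversally on a hypersurface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion $dX_t=\mu(X_t,\alpha)\,dt+\nu(X_t,\sigma)\,dW_t$ in $\R^k$, $k\ge2$, is observed at $n$ equidistant times in a fixed interval. Its coefficients are smooth with bounded space derivatives. The square matrix $\nu$ is singular on a hypersurface, to which the noise is assumed transversal. We prove a mixed normal expansion of the likelihood with three rates: $n^{1/4}$ for drift parameters, $n^{1/2}$ for diffusion parameters that preserve the degeneracy to first order, and $n^{3/4}$ for those that change it. The information matrix is block diagonal, and its first and third blocks are integrals against the local time on the hypersurface. On the event that the path identifies the parameter and the information is invertible, the maximizer of a smoothed Milstein likelihood is efficient at all three rates. For known $\nu$ we also find the limit of the Euler likelihood. The Euler estimator is inconsistent on the event that the drift block of the information is nonzero. If the drift in the noiseless direction is free of $\alpha$, the continuous-time log-likelihood exists, and the Euler log-likelihood converges to it plus an explicit Cauchy noise.
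\end{abstract}

\section{Introduction}
Let $X$ be the solution in $\R^k$ of
\begin{equation}\label{sde}
dX_t=\mu(X_t,\alpha)\,dt+\nu(X_t,\sigma)\,dW_t,\qquad X_0=x_0,
\end{equation}
where $W$ is a $k$-dimensional Brownian motion, and let $S=\nu\nu^\top$. The parameter $\theta=(\alpha,\sigma)$ lies in a bounded, open and convex set $\Theta\subset\R^d$, and its true value is $\theta_0$. For a fixed $T$ we observe $X_i=X_{t_i}$, $0\le i\le n$, where $t_i=i\Delta$ and $\Delta=T/n$.

If $S$ is positive definite, this problem is well understood. The parameter $\sigma$ is estimated efficiently at rate $n^{1/2}$ by the Euler likelihood \cite{GJ,Go}. The parameter $\alpha$ cannot be estimated consistently, and the natural aim is to reproduce its maximum likelihood estimator (MLE) from the continuous record. Huzak, Lubura Strunjak and Vlahek \v Strok \cite{HLV}, extending the scalar results of \cite{H,LH}, proved that the Euler approximate maximum likelihood estimator (AMLE) does so, with a mixed normal error of order $n^{-1/2}$. Their main hypothesis is uniform ellipticity on compact subsets of the state space.

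We ask what becomes of likelihood inference when the path crosses the set $Z=\{\det\nu=0\}$. For $k\ge2$ this is not an exceptional situation, since a sign change of $\det\nu$ survives small perturbations of $\nu$. It occurs, for example, in the Stein--Stein volatility model \cite{SS}. We assume that the noise is transversal to $Z$. At each point of $Z$ exactly one direction is then free of noise. About $\sqrt n$ observations fall within distance $\sqrt\Delta$ of $Z$, and they change the problem in three ways.

First, the Euler likelihood is distorted by the few observations within distance $\Delta$ of $Z$. For known $\nu$ we find its limit, which involves a series over a Poisson process (Theorem \ref{euler}). The AMLE can fail to approach the MLE even when the continuous-time likelihood exists and is smooth.

Second, the exact likelihood has a mixed normal expansion with the three rates $n^{1/4}$, $n^{1/2}$ and $n^{3/4}$ (Theorem \ref{lamn}). The slowest belongs to the drift in the noiseless direction. The fastest belongs to parameters that move $Z$ or turn that direction. The three groups of parameters are asymptotically orthogonal.

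Third, replacing the Euler scheme by a smoothed Milstein scheme, L\'evy areas included, gives an estimator that is efficient at all three rates. This holds on the event that the path identifies $\theta_0$ and the information is invertible (Theorem \ref{core}). The definition of the estimator involves neither $Z$ nor the rates.

To our knowledge, the published efficiency theory for degenerate diffusions assumes constant rank. The closest result is the local asymptotic mixed normality (LAMN) theorem of Fukasawa and Ogihara \cite{FO}, and estimators for constant rank models are studied in \cite{GY,IBG}. There the normalized increments are asymptotically Gaussian, which is false near $Z$. That path laws may separate when a scalar diffusion reaches a zero of its diffusion coefficient is known; see \cite{Jen}. The rate $n^{1/4}$ with a local time as variance appears in Jacod's work \cite{J98} and for skew Brownian motion \cite{LMT}. A scalar Milstein likelihood was proposed by Elerian \cite{El}. Our proofs use Gobet's representation of scores by Malliavin calculus \cite{Go}, an anisotropic scaling as in \cite{BCP}, and the bracketing argument of \cite{WS}.

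Section 2 collects notation and tools, and Section 3 defines the two estimators. Section 4 states the theorems and Section 5 proves them. Section 6 works out an example. The lemmas are proved in the Appendix.

\section{Preliminaries}
We put $\eps=\sqrt\Delta$. The columns of $\nu$ are $V_1,\dots,V_k$, and $[V_l,V_j]=\nabla V_jV_l-\nabla V_lV_j$. A function written without its parameter is evaluated at $\theta_0$. The letters $c,C$ denote positive constants that may change from line to line.

The filtration $(\F_t)$ is generated by $W$, and $\E_i=\E[\,\cdot\,|\F_{t_i}]$. Stable convergence $Y_n\st Y$ means that $\E[Uf(Y_n)]\to\E[Uf(Y)]$ for all bounded continuous $f$ and all bounded $\F_T$-measurable $U$, with $Y$ defined on an extension of the space. It holds \emph{on an event} if this is true for all $U$ vanishing off that event. We write $MN(0,\Gamma)$ for a vector that is $N(0,\Gamma)$ given $\F_T$.

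For Wiener functionals, $G=O(\kappa)$ means that every Malliavin--Sobolev norm $\|G\|_{m,q}$ is at most $C_{m,q}\kappa$. A family of $\R^k$-valued functionals $F$ is called \emph{regular} if $F=O(1)$ and the inverse Malliavin matrices are bounded in every $L^q$. The following is contained in \cite[Propositions 2.1.4 and 2.1.5]{N}.

\begin{lemma}\label{ibp}
Let $F$ be regular and $G=O(\kappa)$. For each multi-index $a$ there is $G_a=O(\kappa)$ such that $\E[\partial^af(F)G]=\E[f(F)G_a]$ for all smooth $f$ with derivatives of polynomial growth. Moreover, $F$ has a density $p$, and each Schwartz seminorm of $p\,\E[G|F=\cdot]$ is at most $C\kappa$.
\end{lemma}

The \emph{score} of $F$ in the direction of a random vector $D$ is the function $\psi$ of $F$ such that $\E[\nabla f(F)^\top D]=\E[f(F)\psi]$ for all such $f$. If $D$ is the derivative of $F$ with respect to a parameter, this is the usual score.

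\begin{lemma}\label{cont}
Let $(F_n)$ be regular, let $D_n,D_n'=O(1)$, and let $(F_n,D_n,D_n')\to(F,D,D')$ in $L^2$. Then $F$ is regular, the densities converge uniformly, and the scores satisfy $\E[\psi_n\psi_n']\to\E[\psi\psi']$.
\end{lemma}

We use \cite[Theorem 3-2]{J97} in the form it takes for a Brownian filtration.

\begin{theorem}\label{jacod}
Let $\chi_i^n$ be $\F_{t_{i+1}}$-measurable random vectors with $\E_i\chi_i^n=0$, and let $\Gamma_t$ be a continuous adapted matrix process. Suppose that $\sum_i\E_i|\chi_i^n|^4\toP0$ and that, for every $t\le T$,
\[
\sum_{t_i<t}\E_i[\chi_i^n\chi_i^{n\top}]\toP\Gamma_t,\qquad
\sum_{t_i<t}\E_i[\chi_i^n(W_{t_{i+1}}-W_{t_i})^\top]\toP0 .
\]
Then $\sum_{i<n}\chi_i^n\st MN(0,\Gamma_T)$.
\end{theorem}

Let $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{hel}
\Big|\int f(p-q)\Big|^2\le2H^2(p,q)\int|f|^2(p+q).
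\end{equation}
The last tool is a consequence of \cite[Section V.4]{JS}.

\begin{lemma}\label{tv}
Let $P_n,P_n'$ be laws of Markov chains $(X_i)_{i\le n}$ with the same starting point and transition densities $p_n,p_n'$. If $\sum_iH^2(p_n(X_i,\cdot),p_n'(X_i,\cdot))\to0$ in $P_n$-probability, then $\|P_n-P_n'\|_{TV}\to0$.
\end{lemma}

\section{Estimation method}
For known $\sigma$, the Euler log-likelihood of \cite{HLV} is
\[
\ell_n(\alpha)=\sum_{i=0}^{n-1}\mu(X_i,\alpha)^\top S(X_i)^{-1}\Big(X_{i+1}-X_i-\frac\Delta2\mu(X_i,\alpha)\Big).
\]
Terms with singular $S(X_i)$ are omitted. Under the assumptions below, almost surely this can concern only $i=0$. The \emph{Euler AMLE} $\bar\alpha_n$ is any measurable maximizer of $\ell_n$ over $\overline\Theta$.

Let $B$ be an auxiliary $k$-dimensional Brownian motion on $[0,1]$, and let $\mathcal N$ be an independent standard normal vector. Put
\begin{gather}
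M(x,\sigma)=\sum_{l,j=1}^k(\nabla V_jV_l)(x,\sigma)\int_0^1B^l_t\,dB^j_t,\notag\\
Y^1=x+\eps\nu(x,\sigma)B_1+\Delta\mu(x,\alpha)+\Delta M(x,\sigma)+\Delta^2\mathcal N.\label{mil}
\end{gather}
This is one step of the Milstein scheme. The last term makes its density $m_\theta(x,\cdot)$ smooth and positive. The density depends on the model only through the values of $\mu$, $\nu$ and $\nabla\nu$ at $x$. The \emph{Milstein AMLE} $\theta_n^*$ is any measurable maximizer over $\overline\Theta$ of
\[
\ell_n^*(\theta)=\sum_{i=0}^{n-1}\log m_\theta(X_i,X_{i+1}).
\]

\section{Assumptions and main theorems}
\begin{itemize}
\item[{\bf A1}] The functions $\mu$ and $\nu$ are $C^\infty$ on $\R^k\times\Theta'$, for an open set $\Theta'\supset\overline\Theta$. Every partial derivative that involves at least one differentiation in $x$ is bounded.
\item[{\bf A2}] (transversality) At $\theta_0$, $\nu^\top\nabla\det\nu\ne0$ on $Z=\{x:\det\nu(x)=0\}$.
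\end{itemize}
By (A2), $Z$ is a smooth hypersurface on which $\nu$ has rank $k-1$. Near $Z$ the smallest singular value of $\nu$ is simple, so there are a smooth function $\lambda$ and locally smooth unit vectors $\xi,\eta$ with
\[
\nu\eta=\lambda\xi,\qquad\nu^\top\xi=\lambda\eta .
\]
We give $\lambda$ the sign of $\det\nu$, and extend it to $\R^k$ as the product of $\det\nu$ and a smooth positive function. The pair $(\xi,\eta)$ is then determined up to a common sign. Our results do not depend on that sign, and we write as if it had been chosen continuously. On $Z$, $\xi$ is the noiseless direction.

The function $v=|\nu^\top\nabla\lambda|^2$ is positive on $Z$. If $L^a$ is the local time of the semimartingale $\lambda(X)$ at level $a$, we call
\[
\Lambda_t=\int_0^t\frac{dL_s^0}{v(X_s)}=\lim_{r\downarrow0}\frac1{2r}\int_0^t\mathbf 1_{\{|\lambda(X_s)|\le r\}}\,ds
\]
the local time of $X$ on $Z$. For $x\in Z$ put $Q_x=\xi(x)^\top M(x)$.

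Given $\F_T$, let $(\tau_j,y_j)$ be a Poisson process on $[0,T]\times\R$ with intensity $d\Lambda_t\,dy$. Put $x_j=X_{\tau_j}$, and attach to these points independent marks $q_j$ with the laws of $Q_{x_j}$.

\begin{theorem}\label{euler}
Assume (A1--2), and let $\sigma$ be known. Put $b(x,\alpha)=\mu(x,\alpha)-\mu(x,\alpha_0)$ and $a=\xi^\top b$.
\begin{itemize}
\item[(i)] In $C^2(\overline\Theta)$,
\[
\Delta\big(\ell_n-\ell_n(\alpha_0)\big)\st\sum_j\frac1{y_j^2}\Big(a(x_j,\cdot)q_j-\frac12a(x_j,\cdot)^2\Big).
\]
If $\Omega_1=\{\int_0^T|\partial_\alpha a(X_t,\alpha_0)|\,d\Lambda_t>0\}$, then
\[
\lim_{\delta\downarrow0}\limsup_n\Pb\big(\{|\bar\alpha_n-\alpha_0|<\delta\}\cap\Omega_1\big)=0.
\]
\item[(ii)] Suppose that $a=0$ on $Z\times\overline\Theta$. Then $\omega=\nu^{-1}b$ extends smoothly across $Z$, and the continuous record has the log-likelihood
\[
\ell(\alpha)=\int_0^T\omega(X_t,\alpha)^\top dW_t-\frac12\int_0^T|\omega(X_t,\alpha)|^2dt .
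\]
In $C^2(\overline\Theta)$,
\[
\ell_n-\ell_n(\alpha_0)\st\ell+\mathcal C,\qquad
\mathcal C(\alpha)=\lim_{R\to\infty}\sum_{|y_j|\le R}\frac{q_j}{y_j}(\eta^\top\omega)(x_j,\alpha).
\]
Given $\F_T$, $\mathcal C(\alpha)$ is symmetric Cauchy with scale $\pi\int_0^T|\eta^\top\omega|(X_t,\alpha)\,\bar q(X_t)\,d\Lambda_t$, where $\bar q(x)=\E|Q_x|$. Let $\hat\alpha$ be a measurable maximizer of $\ell$, and let $\Omega_2$ be the event that $\hat\alpha\in\Theta$ and $\int_0^T|\eta^\top\partial_\alpha\omega|(X_t,\hat\alpha)\,d\Lambda_t>0$. Then
\[
\lim_{\delta\downarrow0}\limsup_n\Pb\big(\{|\bar\alpha_n-\hat\alpha|<\delta\}\cap\Omega_2\big)=0.
\]
\end{itemize}
\end{theorem}

We now let $\sigma$ be unknown, and write $\sigma=(\beta,\gamma)$ so that the following holds.
\begin{itemize}
\item[{\bf A3}] At $\theta_0$, $\xi^\top\partial_\beta\nu=0$ on $Z$.
\end{itemize}
This is only a choice of linear coordinates, because the directions $u$ with $\xi^\top\partial_u\nu=0$ on $Z$ form a subspace. Any of the blocks $\alpha,\beta,\gamma$ may be absent. Their scales are given by
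\[
r_n=\diag\big(\Delta^{1/4}I,\ \Delta^{1/2}I,\ \Delta^{3/4}I\big).
\]

A step that starts near $x\in Z$, at a point where $\lambda=z\eps$, is described by the following non-Gaussian model with parameter $(u_0,u)\in\R\times\R^k$. One observes
\begin{equation}\label{limit}
\big(B_1-\eta\eta^\top B_1,\ \ u_0+(z\eta+u)^\top B_1+Q_x\big).
\end{equation}
Let $\mathcal K(x,z)$ be its Fisher information at $(0,0)$, that is, the covariance matrix of its score. We shall show that
\begin{equation}\label{IJ}
\int_\R\mathcal K(x,z)\,dz=\diag\big(\mathcal I(x),\mathcal J(x)\big),
\end{equation}
with a finite number $\mathcal I(x)>0$ and a positive definite $k\times k$ matrix $\mathcal J(x)$. Define $\Gamma=\diag(\Gamma^\alpha,\Gamma^\beta,\Gamma^\gamma)$ by
\begin{align*}
\Gamma^\alpha_{jl}&=\int_0^T\big(\mathcal I\ \xi^\top\partial_{\alpha_j}\mu\ \xi^\top\partial_{\alpha_l}\mu\big)(X_t)\,d\Lambda_t,\\
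\Gamma^\beta_{jl}&=\frac12\int_0^T\Tr\big(S^{-1}\partial_{\beta_j}S\,S^{-1}\partial_{\beta_l}S\big)(X_t)\,dt,\\
\Gamma^\gamma_{jl}&=\int_0^T\big(\xi^\top\partial_{\gamma_j}\nu\ \mathcal J\ \partial_{\gamma_l}\nu^\top\xi\big)(X_t)\,d\Lambda_t .
\end{align*}
Let $P_{n,h}$ be the law of $(X_i)_{i\le n}$ under $\theta_0+r_nh$.

\begin{theorem}\label{lamn}
Assume (A1--3). There are functions $U_n$ and $\Gamma_n$ of the sample such that, under $\theta_0$ and uniformly in $|h|\le\log^2n$,
\begin{equation}\label{quad}
\log\frac{dP_{n,h}}{dP_{n,0}}=h^\top U_n-\frac12h^\top\Gamma_nh+o_{\Pb}(1),
\end{equation}
where $\Gamma_n\toP\Gamma$ and $U_n\st MN(0,\Gamma)$.
\end{theorem}

If $\Gamma$ is almost surely invertible, this is the LAMN property, and $\Gamma^{-1}$ is the optimal conditional covariance in the convolution theorem \cite{Jeg}. In general the path may miss $Z$. We therefore call an estimator \emph{efficient} on an event where $\Gamma$ is invertible if its error there equals $r_n(\Gamma^{-1}U_n+o_\Pb(1))$.

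Let $\Omega_0$ be the event that $\Gamma$ is invertible and that, for all $(\alpha,\sigma)\in\overline\Theta$,
\begin{align*}
\alpha\ne\alpha_0&\ \Longrightarrow\ \int_0^Ta(X_t,\alpha)^2\,d\Lambda_t>0,\\
\sigma\ne\sigma_0&\ \Longrightarrow\ \int_0^T\|S(X_t,\sigma)-S(X_t)\|^2\,dt>0 .
\end{align*}

\begin{theorem}\label{core}
Assume (A1--3). On $\Omega_0$ the Milstein AMLE is efficient:
\[
r_n^{-1}(\theta_n^*-\theta_0)=\Gamma^{-1}U_n+o_\Pb(1)\st MN(0,\Gamma^{-1}).
\]
\end{theorem}

\begin{remark}\label{nuis}
Stable convergence is preserved by an equivalent change of measure. Hence the limit law in Theorem \ref{core} is unchanged if the true drift is $\mu(\cdot,\alpha_0)+\nu\omega_0$, where $\omega_0$ is unknown and smooth and the solution does not explode. Drift terms of this form need not be modelled.
\end{remark}

\section{Proofs}
The path is bounded. It is therefore enough to prove each statement after multiplying every summand by a smooth compactly supported cutoff, evaluated at the starting point of each step involved and equal to one on a large ball. We suppress this factor, also in the limits. Thus all steps start in a fixed ball $K$, on which the constants may depend, and $n$ is large.

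For $x\in K$ put
\[
N=(S(x)+\Delta I)^{-1/2},\qquad w=\eps\|N\|,\qquad\kappa_j=\eps^{j/2}w+\eps^j .
\]
A subscript $i$ denotes evaluation at $X_i$. We have $\kappa_j\kappa_l\le3\kappa_{j+l}$ and
\begin{equation}\label{N}
c\eps\le w\le1,\qquad w^2\asymp\frac1{1+\lambda^2/\Delta},\qquad\|N\nu\|\le1,\qquad\|N\partial_\beta\nu\|\le C .
\end{equation}
The last bound holds because near $Z$ we have $N=(\lambda^2+\Delta)^{-1/2}\xi\xi^\top+O(1)$ and, by (A3), $\xi^\top\partial_\beta\nu=O(|\lambda|)$.

We write $x_n\to(x,z)$ if $x_n\to x\in Z$ and $\lambda(x_n)/\eps\to z\in\R$. Along such a sequence
\begin{equation}\label{Nlim}
\eps N\to\frac{\xi\xi^\top}{\sqrt{1+z^2}},\qquad N\nu\to O_z:=O_0+\frac{z\,\xi\eta^\top}{\sqrt{1+z^2}} .
\end{equation}
Here $O_0$ is the polar factor of $\nu(x)$, which vanishes on $\eta$ and maps $\eta^\perp$ isometrically onto $\xi^\perp$.

Let $Y^0$ be the value at time $\Delta$ of the solution of \eqref{sde} started at $x$ and driven by $\eps B_{\cdot/\Delta}$. Let $Y^1$ be as in \eqref{mil}. Take both at the parameter $\theta=\theta_0+r_nh$, and put
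\[
F_{h,s}=\eps^{-1}N\big((1-s)Y^0+sY^1-x\big),\qquad0\le s\le1 .
\]

\begin{lemma}\label{step}
The family $F_{h,s}$, indexed by large $n$, $x\in K$, $|h|\le\log^2n$ and $s\in[0,1]$, is regular. We have
\begin{equation}\label{exp}
F_{h,s}=N\nu(x,\sigma)B_1+\eps N\big(\mu(x,\alpha)+M(x,\sigma)\big)+O(\eps w),
\end{equation}
and all $\theta$-derivatives of the remainder are $O(\eps w)$. Moreover, $\partial_sF_{h,s}=O(\eps w)$ and $\partial_h^jF_{h,s}=O(\kappa_j)$ for $j\ge1$.
\end{lemma}

\begin{lemma}\label{lln}
(i) For $R\ge1$,
\[
\E\,\eps\sum_i\frac1{R^2+\lambda_i^2/\Delta}\le\frac CR,\qquad\E\,\eps\sum_iw_i^2\le C,\qquad\E\,\eps\sum_iw_i\le C\log n .
\]
(ii) Let $f_n$ be Borel functions supported in $K$ with $|f_n|\le Cw^2$. Suppose that $f_n(x_n)\to f(x,z)$ whenever $x_n\to(x,z)$. Then, for each $t\le T$,
\[
\eps\sum_{t_i<t}f_n(X_i)\toP\int_0^t\!\!\int_\R f(X_s,z)\,dz\,d\Lambda_s .
\]
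\end{lemma}

\begin{lemma}\label{pp}
Put $y_i^n=\lambda_i/\Delta$ and, near $Z$, $q_i^n=\xi_i^\top(X_{i+1}-X_i-\Delta\mu_i)/\Delta$. Then $\E\,\#\{i:|y_i^n|\le R\}\le CR$ for all $R\ge1$. For each fixed $R$, the point process $\{(X_i,y_i^n,q_i^n):i\ge1,\ |y_i^n|\le R\}$ converges stably, as a finite measure, to $\{(x_j,y_j,q_j):|y_j|\le R\}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{euler}]
Put $\Delta W_i=W_{t_{i+1}}-W_{t_i}$, and define $e_i$ by
\[
X_{i+1}-X_i-\Delta\mu_i=\nu_i\Delta W_i+\Delta e_i .
\]
Then $|\E_ie_i|\le C\Delta$ and $\E_i|e_i|^2\le C$, and
\begin{equation}\label{eul}
\ell_n(\alpha)-\ell_n(\alpha_0)=\sum_i(\nu_i^{-1}b_i)^\top\big(\Delta W_i+\Delta\nu_i^{-1}e_i\big)-\frac\Delta2\sum_i|\nu_i^{-1}b_i|^2 .
\end{equation}
On $K$ we have $\|\Delta\nu_i^{-1}\|\le C/|y_i^n|$, and near $Z$ we have $\Delta\nu_i^{-1}=\eta_i\xi_i^\top/y_i^n+O(\Delta)$. Summing the bound of Lemma \ref{pp} over dyadic shells gives, for $R\ge1$,
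\begin{equation}\label{tails}
\E\sum_{|y_i^n|>R}|y_i^n|^{-2}\le C/R,\qquad\E\sum_{|y_i^n|>R}|y_i^n|^{-1}\le C\log n .
\end{equation}

(i) Multiply \eqref{eul} by $\Delta$. The $i$th term then has $C^2$-norm at most
\[
C|\Delta W_i|/|y_i^n|+C(1+|e_i|)/|y_i^n|^2 .
\]
By \eqref{tails}, the terms with $|y_i^n|>R$ contribute at most $C\eps\log n+C/R$ in expectation. For the other terms, $\Delta^2S_i^{-1}=\xi_i\xi_i^\top/(y_i^n)^2+O(\Delta^2)$, so their sum is
\[
\sum_{|y_i^n|\le R}(y_i^n)^{-2}\big(a(X_i,\cdot)q_i^n-\tfrac12a(X_i,\cdot)^2\big)+o_\Pb(1).
\]
The limiting Poisson process has no point at $y=0$, so Lemma \ref{pp} and the continuous mapping theorem apply. The limiting series converges absolutely. Letting $R\to\infty$ proves the stable convergence.

For small $\delta$, the inequality $|\bar\alpha_n-\alpha_0|<\delta$ makes $\bar\alpha_n$ a critical point of $\ell_n$. It therefore implies
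\[
|\Delta\,\partial_\alpha\ell_n(\alpha_0)|\le C\delta\,\|\Delta(\ell_n-\ell_n(\alpha_0))\|_{C^2}.
\]
The norm on the right is bounded in probability, and $\Delta\,\partial_\alpha\ell_n(\alpha_0)\st\sum_jy_j^{-2}\partial_\alpha a(x_j,\alpha_0)q_j$. By \eqref{A} below, $Q_x$ is a nonzero element of the second Wiener chaos, so its law has no atoms. Hence the limit is almost surely nonzero on $\Omega_1$, and the second assertion follows.

(ii) We have $\omega=\operatorname{adj}(\nu)b/\det\nu$. On $Z$ the adjugate is a multiple of $\eta\xi^\top$, so the numerator vanishes there. Since $\nabla\det\nu\ne0$ on $Z$, $\omega$ is smooth. No solution explodes, so Girsanov's theorem gives the formula for $\ell$. Now \eqref{eul} equals
\[
\sum_i\omega_i^\top\Delta W_i-\frac\Delta2\sum_i|\omega_i|^2+\sum_i\omega_i^\top\Delta\nu_i^{-1}e_i .
\]
We work in the Sobolev space $W^{m,2}(\Theta)$ with $m>2+d/2$, a Hilbert space embedded in $C^2(\overline\Theta)$. The first two sums converge there to $\ell$ in probability.

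In the third sum, consider the terms with $|y_i^n|>R$. By \eqref{tails}, their martingale part has second moment at most $C/R$, and their compensator is $O_\Pb(\Delta\log n)$. Since $\xi_i^\top e_i=q_i^n-y_i^n\eta_i^\top\Delta W_i$, the other terms add up to
\[
\sum_{|y_i^n|\le R}\eta_i^\top\omega_i\,q_i^n/y_i^n+o_\Pb(1).
\]
The partial sums defining $\mathcal C$ converge by the same martingale bound, applied conditionally on $\F_T$. The stable convergence follows as in (i).

The Cauchy law follows from the exponential formula for Poisson processes and the identity $\int_\R(1-\cos(t/y))\,dy=\pi|t|$. The same computation applies to each partial derivative of $\mathcal C$. On $\Omega_2$, $\partial_\alpha\ell_n(\hat\alpha)$ thus converges stably to $\partial_\alpha\mathcal C(\hat\alpha)$, which is almost surely nonzero. We conclude as in (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lamn}]
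\emph{Step 1: the expansion.} Let $p_h$ be the density of $F_{h,0}$. The chain rule and Lemmas \ref{ibp} and \ref{step} give $\partial_h^jp_h=p_h\E[G_j|F_{h,0}=\cdot]$ with $G_j=O(\kappa_j)$. In particular $\sup|\partial_h^jp_h|\le C\kappa_j$.

Let $\psi_i^{(j)}$ be the value of $\partial_h^jp_0/p_0$ at the $i$th normalized increment $\eps^{-1}N_i(X_{i+1}-X_i)$. Then
\[
\E_i\psi_i^{(j)}=0,\qquad\E_i|\psi_i^{(j)}|^q\le C_q\kappa_{j,i}^q\quad\text{for all }q .
\]
The conditional probability that $p_0<\eps^6$ at this increment is at most $\eps^3\int\sqrt{p_0}\le C\eps^3$. There are $T\eps^{-2}$ steps. So, with probability tending to one, at every step
\[
p_0\ge\eps^6,\qquad|\psi_i^{(j)}|\le\eps^{-1/10}\kappa_{j,i}\quad(1\le j\le19).
\]
Expand $p_h/p_0$ by Taylor's formula to degree $19$. For $|h|\le\log^2n$ the remainder is at most $C\eps^4\log^{40}n\le\kappa_{3,i}$. Expanding the logarithm, we get
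\[
\log\frac{p_h}{p_0}=h^\top\psi_i^{(1)}+\frac12h^\top\psi_i^{(2)}h-\frac12\big(h^\top\psi_i^{(1)}\big)^2+O(\eps^{-2/5}\kappa_{3,i}).
\]
By Lemma \ref{lln}(i),
\[
\sum_i\kappa_{3,i}=O_\Pb(\eps^{1/2}\log n),\qquad\sum_i(\kappa_{2,i}^2+\kappa_{1,i}^4)=O_\Pb(\eps).
\]
The remainders are therefore negligible. Put $U_n=\sum_i\psi_i^{(1)}$ and $\Gamma_n=\sum_i\E_i[\psi_i^{(1)}\psi_i^{(1)\top}]$. The martingales $\sum_i\psi_i^{(2)}$ and $\sum_i\psi_i^{(1)}\psi_i^{(1)\top}-\Gamma_n$ are $O_\Pb(\eps^{1/2})$. This proves \eqref{quad}.

\emph{Step 2: the information.} Write $F=F_{0,0}$ and $\psi^{(1)}=(\sqrt\eps\,\psi^\alpha,\ \eps\,\psi^\beta,\ \sqrt\eps\,\psi^\gamma)$. Here $\psi^\alpha,\psi^\beta,\psi^\gamma$ are the scores of $F$ in the directions
\[
\partial_\alpha F=O(w),\qquad\partial_\beta F=O(1),\qquad\eps\,\partial_\gamma F=O(w).
\]
The entries of $\Gamma_n$ that pair $\beta$ with $\alpha$ or $\gamma$ are at most $C\eps^{3/2}\sum_iw_i\toP0$.

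If $x_n\to x\notin Z$, then $(F,\partial_\beta F)\to S^{-1/2}(\nu B_1,\partial_\beta\nu B_1)$ by \eqref{exp}. By Lemma \ref{cont}, the covariance of $\psi^\beta$ tends to the Gaussian information $\frac12\Tr(S^{-1}\partial_{\beta_j}S\,S^{-1}\partial_{\beta_l}S)$. These covariances are bounded. The path spends zero time on $Z$, by the occupation times formula and $v>0$. Dominated convergence gives the block $\Gamma^\beta$.

If $x_n\to(x,z)$, then \eqref{Nlim} and \eqref{exp} give
\begin{gather*}
F\to O_0B_1+\frac{\xi\,(\xi^\top\mu+z\eta^\top B_1+Q_x)}{\sqrt{1+z^2}},\\
\partial_\alpha F\to\frac{\xi\,\xi^\top\partial_\alpha\mu}{\sqrt{1+z^2}},\qquad
\eps\,\partial_\gamma F\to\frac{\xi\,\xi^\top\partial_\gamma\nu\,B_1}{\sqrt{1+z^2}} .
\end{gather*}
Up to an invertible affine map, this is the model \eqref{limit}, differentiated in the directions $u_0=\xi^\top\partial_\alpha\mu$ and $u=\partial_\gamma\nu^\top\xi$. By Lemma \ref{cont}, the covariance of $(\psi^\alpha,\psi^\gamma)$ tends to $\mathcal K(x,z)$ evaluated on these directions. The same lemma, applied to the directions $\eps N\xi(u_0+u^\top B_1)=O(w)$, shows that $\|\mathcal K(x,z)\|\le C/(1+z^2)$.

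Replacing $(B,z,u)$ by $(-B,-z,-u)$ changes only the sign of the first component of \eqref{limit}. Hence the block of $\mathcal K$ that pairs $u_0$ with $u$ is odd in $z$, and \eqref{IJ} follows.

To see that $\mathcal K$ is positive definite for $z\ne0$, denote the observation \eqref{limit} by $(g',g)$, and suppose that the score in a direction $(u_0,u)$ vanishes. The test functions $g$, $gg'$ and $g^2$ give in turn $u_0=0$, $u=\eta\eta^\top u$ and $z\eta^\top u=0$. So $(u_0,u)=0$.

Lemma \ref{lln}(ii) now gives the remaining blocks of $\Gamma$. All these limits hold equally on $[0,t]$, and they are continuous in $t$.

\emph{Step 3: the limit law.} We apply Theorem \ref{jacod} to $\psi_i^{(1)}$. Only the covariation with $W$ remains to be checked. For the $\alpha$ and $\gamma$ components it is at most $C\eps^{3/2}\sum_iw_i\toP0$. For the $\beta$ component it is a Riemann sum of the bounded functions $x\mapsto\E[\psi^\beta B_1^\top]$. If $x_n\to x\notin Z$, then $B_1=(N\nu)^{-1}F+o(1)$ in $L^2$ and $\E[F\psi^{\beta\top}]=\E\,\partial_\beta F\to0$. So the sum tends to zero by dominated convergence.
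\end{proof}

\begin{proof}[Proof of Theorem \ref{core}]
\emph{Step 1: comparison with the Milstein chain.} Let $P_{n,h}^*$ be the law of the chain with transition density $m_{\theta_0+r_nh}$. By Lemmas \ref{ibp} and \ref{step}, the Fisher information of $s\mapsto F_{h,s}$ is at most $C\eps^2w^2$. Integrating over $s$, we obtain the same bound for $H^2$ between an exact step and a Milstein step.

We have $\eps^2\sum_iw_i^2\to0$ in $P_{n,0}$-probability. For fixed $h$, Theorem \ref{lamn} and Le Cam's first lemma show that $P_{n,h}$ is contiguous to $P_{n,0}$, so the same holds under $P_{n,h}$. By Lemma \ref{tv},
\begin{equation}\label{close}
\|P_{n,h}-P_{n,h}^*\|_{TV}\to0\quad\text{for each }h .
\end{equation}
In particular, bounds in probability can be passed between $P_{n,0}$ and $P_{n,0}^*$.

Step 1 of the preceding proof thus applies to $F_{h,1}$ under $P_{n,0}^*$. It gives, uniformly in $|h|\le\log^2n$,
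\begin{equation}\label{quad2}
\ell_n^*(\theta_0+r_nh)-\ell_n^*(\theta_0)=h^\top U_n^*-\tfrac12h^\top\Gamma_n^*h+o_\Pb(1).
\end{equation}
By \eqref{close}, the left sides of \eqref{quad} and \eqref{quad2} differ by $o_\Pb(1)$ for each fixed $h$. Hence $U_n^*-U_n\toP0$ and $\Gamma_n^*\toP\Gamma$.

It remains to show that, on $\Omega_0$,
\begin{equation}\label{goal}
h_n^*:=r_n^{-1}(\theta_n^*-\theta_0)=O_\Pb(\log^{3/2}n).
\end{equation}
Indeed, \eqref{quad2} then applies both at $h_n^*$ and at $(\Gamma_n^*)^{-1}U_n^*$. Comparing the two values shows that these points differ by $o_\Pb(1)$.

\emph{Step 2: a global bound.} Put $H_n(\theta)=\sum_iH^2(m_\theta(X_i,\cdot),m_{\theta_0}(X_i,\cdot))$. Because of the Gaussian term in \eqref{mil}, the function $\bar m=\sup_\theta|\partial_\theta m_\theta|$ satisfies $\bar m(x,y)\le n^C(1+|y|)^{-k-1}$ for $x\in K$. Cover $\overline\Theta$ by polynomially many convex cells whose diameter $\delta$ satisfies $\delta\int\bar m(x,y)\,dy\le n^{-2}$.

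Choose a point $\theta'$ in a cell. On that cell, $m_\theta\le m^+:=m_{\theta'}+\delta\bar m$ and $|H_n(\theta)-H_n(\theta')|\le C$. Moreover,
\[
\int\sqrt{m^+m_{\theta_0}}\le1-\tfrac12H^2(m_{\theta'},m_{\theta_0})+n^{-1}.
\]
Successive conditioning shows that $e^{H_n(\theta')/2}\prod_i\sqrt{m^+/m_{\theta_0}}(X_i,X_{i+1})$ has $P_{n,0}^*$-expectation at most $e$. By Markov's inequality and a union bound, with probability tending to one,
\[
\ell_n^*(\theta)-\ell_n^*(\theta_0)\le-H_n(\theta)+C\log n\quad\text{for all }\theta\in\overline\Theta .
\]
Consequently $H_n(\theta_n^*)=O_\Pb(\log n)$.

\emph{Step 3: three lower bounds.} For a symmetric matrix $A$, let $\varrho(A)$ be the positive part of its largest eigenvalue. We claim that on $\Omega_0$ there is a random $c_0>0$ such that, outside events of probability tending to zero,
\begin{align}
\Delta\sum_i\|S(X_i,\sigma)-S_i\|^2&\ge c_0|\sigma-\sigma_0|^2,\label{l1}\\
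\eps\sum_i|\eps N_ib(X_i,\alpha)|^2&\ge c_0|\alpha-\alpha_0|^2,\label{l2}\\
\eps\sum_i\varrho(\eps N_i\,\partial_uS_i\,N_i)^2&\ge c_0\label{l3}
\end{align}
for all $\theta\in\overline\Theta$ and all unit directions $u$ in the $\gamma$ block.

Write $\sigma-\sigma_0$ or $\alpha-\alpha_0$ as $\rho u$ with $|u|=1$, and divide \eqref{l1} and \eqref{l2} by $\rho^2$. The three left sides are then functions on compact sets, including $\rho=0$, with Lipschitz constants $O_\Pb(1)$. They converge pointwise, and hence uniformly, as Riemann sums or by Lemma \ref{lln}(ii). It suffices to check that the limits are positive on $\Omega_0$.

For \eqref{l2} the limit is $\pi\rho^{-2}\int a^2\,d\Lambda$. It is positive for $\rho>0$ by the definition of $\Omega_0$, and at $\rho=0$ because $\Gamma^\alpha$ is invertible.

For \eqref{l3}, the matrix tends by \eqref{Nlim} to $\xi g^\top+g\xi^\top$, where $g=(1+z^2)^{-1/2}O_z\partial_u\nu^\top\xi$. Its largest eigenvalue is $|g|+\xi^\top g$, and $\xi^\top g$ is odd in $z$. Also, $O_z$ is invertible for $z\ne0$. Wherever $\xi^\top\partial_u\nu\ne0$, the eigenvalue is thus positive on a half-line of values of $z$. The limit is positive because $\Gamma^\gamma$ is invertible.

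For \eqref{l1} only $\rho=0$ needs an argument. Suppose that $\partial_uS=0$ along the path. Then $\det\nu\,\partial_u\det\nu=0$ along the path, and $\partial_u\det\nu=0$ there by continuity. At the visited points of $Z$ this gives $\xi^\top\partial_u\nu\,\eta=0$. At those points we also have $\xi^\top\partial_u\nu\,\nu^\top=\xi^\top\partial_uS=0$, so $\xi^\top\partial_u\nu=0$. By (A3) and the invertibility of $\Gamma^\gamma$, the $\gamma$ part of $u$ vanishes. The invertibility of $\Gamma^\beta$ then gives $u=0$, a contradiction.

\emph{Step 4: the rates.} Let $\delta$ now denote the difference between the values of a quantity at $\theta_n^*$ and at $\theta_0$. We combine $H_n(\theta_n^*)=O_\Pb(\log n)$ with \eqref{hel} for three choices of $f$.

First take $f=(Y^1-x)(Y^1-x)^\top/\Delta$. It has bounded moments and mean $S(x,\sigma)+O(\Delta)$. So $\sum_i\|\delta S_i\|^2=O_\Pb(\log n)$, and \eqref{l1} gives
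\[
|\delta\sigma|^2=O_\Pb(\eps^2\log n).
\]
Since $\|N\|\le1/\eps$, the $L^4$-norm of $F=\eps^{-1}N(Y^1-x)$ is $O_\Pb(\log^{1/2}n)$ at both parameter values, uniformly in $x\in K$.

Next take $f=F$, whose mean is $\eps N\mu(x,\alpha)$. By \eqref{l2},
\[
|\delta\alpha|^2=O_\Pb(\eps\log^2n).
\]

Finally take $f=FF^\top$. The vectors $B_1$, $M$ and $\mathcal N$ are centered and uncorrelated, so $\delta\E f=N\,\delta S\,N+O(w^2|\delta\theta|)$. Therefore $\sum_i\|N_i\,\delta S_i\,N_i\|^2=O_\Pb(\log^3n)$. In the order of symmetric matrices, $\delta S\ge\delta\nu\,\nu^\top+\nu\,\delta\nu^\top$. Writing $\delta\gamma=|\delta\gamma|u$ and using \eqref{N}, we obtain
\[
\|N\,\delta S\,N\|\ge\frac{|\delta\gamma|}\eps\,\varrho(\eps N\,\partial_uS\,N)-C|\delta\sigma|-C|\delta\sigma|^2\frac w\eps .
\]
The squares of the last two terms sum to $O_\Pb(\log n)$. By \eqref{l3},
\[
|\delta\gamma|^2=O_\Pb(\eps^3\log^3n).
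\]
The three bounds together give \eqref{goal}.
\end{proof}

\section{Example}
Consider the planar diffusion
\[
dX_t^1=dW_t^1,\qquad dX_t^2=\alpha\,dt+\beta(X_t^1-\gamma)\,dW_t^2,
\]
where $\beta$ is positive on $\overline\Theta$. By Remark \ref{nuis}, a mean-reverting drift may be added to $X^1$. This gives a model of Stein--Stein type with an observed volatility factor.

Here $Z=\{x^1=\gamma_0\}$, $\xi=\eta=(0,1)^\top$ and $Q_x=\beta_0\zeta$, where $\zeta=\int_0^1B^1dB^2$. Assumptions (A1--3) hold, and $\Lambda_T=L/\beta_0$, where $L$ is the local time of $X^1$ at $\gamma_0$ up to time $T$. Rescaling \eqref{limit} gives
\[
\Gamma=\diag\Big(\frac{c_1L}{\beta_0^2},\ \frac{2T}{\beta_0^2},\ c_2L\Big).
\]
The universal constants $c_1$ and $c_2$ are the integrals over $z\in\R$ of the Fisher informations for $u_0$ and for $z$ in the observation $\big(B_1^1,\ u_0+\int_0^1(z+B_t^1)\,dB_t^2\big)$.

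We have $\Omega_0=\{L>0\}$, which has probability one if $X_0^1=\gamma_0$. On this event the Milstein AMLE estimates $\alpha,\beta,\gamma$ efficiently at the rates $n^{1/4},n^{1/2},n^{3/4}$.

Now let $\beta$ and $\gamma$ be known, and maximize the quadratic function $\ell_n$ over $\R$. By Theorem \ref{euler}(i), on $\{L>0\}$,
\[
\bar\alpha_n-\alpha_0\st\beta_0\sum_jp_j\zeta_j .
\]
The $\zeta_j$ are independent copies of $\zeta$. The weights $p_j=y_j^{-2}/\sum_ly_l^{-2}$, in decreasing order, have the Poisson--Dirichlet law with parameters $(1/2,0)$ \cite{PY}. Since $\E\sum_jp_j^2=\E\zeta^2=1/2$, the limit has variance $\beta_0^2/4$, whatever the values of $T$ and $L>0$.

If the drift $\alpha$ is replaced by $\alpha(X_t^1-\gamma_0)$, the continuous-time MLE exists and equals $\hat\alpha=\alpha_0+\beta_0W_T^2/T$. By Theorem \ref{euler}(ii), $\bar\alpha_n-\hat\alpha$ converges without any rescaling to a conditionally Cauchy variable with scale $\pi\beta_0L\,\E|\zeta|/T$.

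\section{Appendix}
\begin{proof}[Proof of Lemma \ref{cont}]
By interpolation, the convergence holds in every Malliavin--Sobolev norm. By Fatou's lemma, $F$ is regular. By Lemma \ref{ibp}, the functions $p_n$, $p_n\psi_n$ and $p_n\psi_n'$ are bounded in the Schwartz space. They converge as distributions, and hence uniformly and in $L^1$. So $\int p_n\psi_n\psi_n'$ converges when restricted to the bounded set $\{p>\delta\}$. The scores are bounded in $L^4$, so the rest of the integral is at most $C(\int_{p\le\delta}p_n)^{1/2}$. This tends to zero as $n\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{step}]
The variable $Y^0$ is the value at time $1$ of the solution of $dY=\eps^2\mu\,dt+\eps\nu\,dB$. By (A1) it is smooth in $(\eps,\theta)$ in every Malliavin--Sobolev norm. Taylor's formula in $\eps$ gives $Y^0-Y^1=O(\eps^3)$, together with all $\theta$-derivatives. This proves \eqref{exp} and the bound on $\partial_sF_{h,s}$. By \eqref{N}, $N(\nu(x,\sigma)-\nu(x))\to0$ uniformly for $|h|\le\log^2n$. Hence $F_{h,s}=O(1)$.

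Each $\theta$-derivative of $F_{h,s}$ has the form $N\,\partial\nu\,B_1+O(w)$. The first term is always $O(w/\eps)$. It vanishes if a differentiation in $\alpha$ is involved, and it is $O(1+w|h|)$ for a single differentiation in $\beta$. Multiplying by the entries of $r_n$ gives $\partial_h^jF_{h,s}=O(\kappa_j)$.

We turn to the Malliavin matrix. On $Z$ put $A_{lj}=\xi^\top\nabla V_jV_l$, so that $Q_x=\sum A_{lj}\int_0^1B^ldB^j$. Differentiating $\lambda=\xi^\top\nu\eta$ and using $\nu\eta=0$ and $\xi^\top\nu=0$, we find
\begin{equation}\label{A}
A\eta=\nu^\top\nabla\lambda\ne0,\qquad A^\top\eta=0 .
\end{equation}
So some $\xi^\top[V_l,V_j]=A_{lj}-A_{jl}$ is nonzero. By compactness, $S+\sum[V_l,V_j][V_l,V_j]^\top\ge cI$ on $K$. Consequently
\begin{equation}\label{hor}
N\Big(S+\Delta\sum_{l,j}[V_l,V_j][V_l,V_j]^\top\Big)N\ge cI .
\end{equation}

Now $F_{h,0}=\tilde X_1$, where $\tilde X_0=0$ and $\tilde X$ has the coefficients
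\[
\tilde\mu(y)=\eps N\mu(x+\eps N^{-1}y,\alpha),\qquad\tilde V_j(y)=NV_j(x+\eps N^{-1}y,\sigma).
\]
Their values at $0$ and all their derivatives are bounded uniformly. Also $[\tilde V_l,\tilde V_j](0)=\eps N[V_l,V_j](x,\sigma)$. By \eqref{hor}, for large $n$ and every unit vector $u$,
\[
\sum_j(u^\top\tilde V_j(0))^2+\sum_{l,j}(u^\top[\tilde V_l,\tilde V_j](0))^2\ge c .
\]
This is a uniform H\"ormander condition, and we follow the standard argument of \cite{KS}.

The Malliavin matrix is $J_1\Sigma J_1^\top$, where $J$ is the Jacobian of the flow and
\[
\Sigma=\int_0^1\sum_j\big(J_t^{-1}\tilde V_j(\tilde X_t)\big)\big(J_t^{-1}\tilde V_j(\tilde X_t)\big)^\top dt .
\]
Both $J$ and $J^{-1}$ have bounded moments. By It\^o's formula,
\[
J_t^{-1}\tilde V_j(\tilde X_t)=\tilde V_j(0)+\sum_l[\tilde V_l,\tilde V_j](0)B_t^l+R_j(t),\qquad\|R_j(t)\|_{L^q}\le C_qt .
\]
Restrict the integral to $[0,\tau]$ and use Brownian scaling. The smallest eigenvalue of $\Sigma$ is then at least
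\[
c\tau^2\Xi_\tau-\int_0^\tau\sum_j|R_j(t)|^2dt,
\]
where $\Xi_\tau$ has the law of the smallest eigenvalue $\Xi$ of the Gram matrix of $1,B^1,\dots,B^k$ in $L^2[0,1]$.

The variable $\Xi$ has all negative moments. Indeed, for a unit vector $(u_0,u)$, the probability that $\int_0^1(u_0+u^\top B_t)^2dt\le\delta$ is $O(\delta^q)$ for every $q$. For $|u|\ge\delta^{1/4}$ this follows from the small ball estimate for Brownian motion centered by its time average. For $|u|<\delta^{1/4}$ it follows from the Gaussian tail of $\sup|B|$. Then \cite[Lemma 2.3.1]{N} applies. It follows that the smallest eigenvalue of $\Sigma$ is below $\tau^{5/2}$ with probability $O(\tau^q)$ for every $q$. So $F_{h,0}$ is regular.

Finally, let $E_s$ be the smallest eigenvalue of the Malliavin matrix of $F_{h,s}$ with respect to $(B,\mathcal N)$. We have $\|E_s-E_0\|_{L^q}\le C_qs\eps$, and the term $\mathcal N$ gives $E_s\ge c(s\eps)^6$. For $s>0$, splitting according to whether $E_s\ge E_0/2$ yields
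\[
\E E_s^{-q}\le2^q\,\E E_0^{-q}+C(s\eps)^{-6q}\,\E\big(2|E_s-E_0|/E_0\big)^{6q}\le C .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lln}]
Let $K'$ be a ball containing a neighbourhood of $K$. Modify $\lambda$ outside a neighbourhood of $K'$ so that it is constant at infinity. Then $Y=\lambda(X)$ is an It\^o process with bounded coefficients, and $\sup_a\E L_T^a\le C$ by Tanaka's formula.

(i) Let $g(z)$ be $(R^2+z^2)^{-1}$ or $(1+z^2)^{-1/2}$. Given $X_i\in K$, with probability at least $1/2$ the path stays in $K'$ during the next step and $Y$ moves by at most $C\eps$. On $K'$ we have $v\ge c$ wherever $|\lambda|\le c$. By the occupation times formula,
\[
\E\,\eps\sum_ig(\lambda_i/\eps)\le\frac C\eps\,\E\int_0^Tg(Y_t/\eps)\mathbf 1_{K'}(X_t)\,dt
\le C\int_{|z|\le c/\eps}g(z)\,dz+\frac C\eps\,g(c/\eps).
\]
Together with \eqref{N}, this gives the three bounds.

(ii) The hypothesis implies that $f$ is continuous and that $|f|\le C/(1+z^2)$. Given $R$, choose a smooth function $g(x,z)$, compactly supported in $(K'\cap\{v>0\})\times\R$, such that $|g|\le C/(1+z^2)$ and $|g-f|\le R^{-2}$ on $Z\times[-R,R]$. By compactness, for large $n$,
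\[
|f_n(x)-g(x,\lambda(x)/\eps)|\le\frac C{R^2+\lambda(x)^2/\Delta}.
\]
By (i), it suffices to treat $g$.

Define $\tilde g(x,\cdot)$ by dividing the Fourier transform of $g(x,\cdot)$, at frequency $\vartheta$, by $\int_0^1e^{-sv(x)\vartheta^2/2}ds$. The reciprocal of this factor is smooth, with derivatives of polynomial growth. So $\tilde g$ is smooth, compactly supported in $x$ and Schwartz in $z$. For a standard normal variable $\mathcal N_1$,
\[
\int_0^1\E\,\tilde g\big(x,z+\sqrt{sv(x)}\,\mathcal N_1\big)\,ds=g(x,z),\qquad\int\tilde g\,dz=\int g\,dz .
\]

Put $G_i=\Delta^{-1}\int_{t_i}^{t_{i+1}}\tilde g(X_t,Y_t/\eps)\,dt$. During the $i$th step, in every conditional $L^q$, we have $X_t-X_i=O(\eps)$ and
\[
Y_t-\lambda_i=\nabla\lambda_i^\top\nu_i(W_t-W_{t_i})+O(\Delta).
\]
The mean value theorem and the decay of $\tilde g$ and its derivatives give
\[
\E_iG_i=g(X_i,\lambda_i/\eps)+O(\eps w_i^2),\qquad\E_iG_i^2\le Cw_i^2 .
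\]
Since $\E\,\eps^2\sum_iw_i^2\to0$, we obtain
\begin{align*}
\eps\sum_{t_i<t}g(X_i,\lambda_i/\eps)&=\frac1\eps\int_0^t\tilde g(X_s,Y_s/\eps)\,ds+o_\Pb(1)\\
&=\int_\R\int_0^t\frac{\tilde g(X_s,z)}{v(X_s)}\,dL_s^{\eps z}\,dz+o_\Pb(1),
\end{align*}
by the extended occupation times formula \cite[Exercise VI.1.15]{RY}. The local time is bounded in the level. It is continuous at level $0$ because no time is spent on $Z$ \cite[Theorem VI.1.7]{RY}. Dominated convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{pp}]
For a step from $x$ we have $\lambda(Y^0)/\eps=\Phi(F)$, where $F=F_{0,0}$ and $\Phi(y)=\lambda(x+\eps N^{-1}y)/\eps$. We discard the event $|F|>\eps^{-1/2}$, whose probability is $O(\eps^q)$ for every $q$. On the remaining ball, $|\Phi|\le1$ is possible only if $|\lambda(x)|\le C\sqrt\eps$. In that case
\[
\nabla\Phi=N^{-1}\nabla\lambda(x)+O(\sqrt\eps),\qquad|N^{-1}\nabla\lambda(x)|^2\ge v(x)\ge c .
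\]

Change variables along the direction $N^{-1}\nabla\lambda(x)$. The density of $\Phi(F)$ at a level in $[-1,1]$ becomes an integral of the density of $F$ over a level set, on which $|y|\ge c(|\lambda(x)|/\eps-1)$. By the Schwartz bounds of Lemma \ref{ibp}, this integral is at most $Cw^2$. Thus
\begin{equation}\label{hit}
\Pb\big(|y_i^n|\le R\,\big|\,\F_{t_{i-1}}\big)\le CR\eps w_{i-1}^2,\qquad1\le R\le1/\eps .
\end{equation}
With Lemma \ref{lln}(i), this proves the counting bound for $R\le1/\eps$. For larger $R$, use the first bound of that lemma with $R\eps$ in place of $R$.

Let $x_n\to(x,z)$. The densities of $F$ converge uniformly by Lemma \ref{cont}, and $\Phi$ converges locally in $C^1$ to an affine function. Moreover, $\Phi(F)\to z+\nabla\lambda^\top\nu B_1$. By dominated convergence, the above density, at levels tending to zero, converges to $\varphi_{v(x)}(z)$, where $\varphi_v$ is the $N(0,v)$ density. By \eqref{exp}, the mark of a following step that starts where $|\lambda|\le R\Delta$ converges in law to $Q_x$.

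Let $f(x,y,q)\ge0$ be bounded and continuous, and zero for $|y|\ge R$. Put
\[
\chi_i=e^{-f(X_i,y_i^n,q_i^n)}-1,\qquad\bar\chi_i=\E_{i-1}\chi_i,\qquad A_i=\{|y_i^n|\le R\},
\]
so that $|\chi_i|\le\mathbf 1_{A_i}$. Since $\int\varphi_v=1$, the preceding paragraph, \eqref{hit} and Lemma \ref{lln}(ii) give
\[
-\sum_i\bar\chi_i\toP\Psi:=\int_0^T\!\!\int_\R\E\big[1-e^{-f(x,y,Q_x)}\big]_{x=X_t}\,dy\,d\Lambda_t .
\]

Fix $D>0$ and retain only the indices $i$ with $\eps\sum_{j<i}w_j^2\le D$. This condition is $\F_{t_{i-1}}$-measurable. The products $\Pi_i=\prod_{j\le i}(1+\chi_j)e^{-\bar\chi_j}$ are then uniformly bounded. By \eqref{hit}, $\sum_i\mathbf 1_{A_i}$ has a bounded compensator and is therefore bounded in $L^2$.

We have $|\bar\chi_i|\le\E_{i-1}\mathbf 1_{A_i}\le C\eps$ and $|\Pi_{i-1}-\Pi_{i-2}|\le C(\mathbf 1_{A_{i-1}}+|\bar\chi_{i-1}|)$, where the right side is $\F_{t_{i-1}}$-measurable. Telescoping gives, in $L^1$,
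\[
\Pi_{n-1}-1=\sum_i\Pi_{i-2}(\chi_i-\bar\chi_i)+O(\eps).
\]
The $i$th summand is $\F_{t_{i+1}}$-measurable and is centered given $\F_{t_{i-1}}$. Let $U$ be bounded and $\F_T$-measurable. The martingale $U_t=\E[U|\F_t]$ is continuous, so
\[
|\E[U(\Pi_{n-1}-1)]|\le C\,\big\|\max_i|U_{t_{i+1}}-U_{t_{i-1}}|\big\|_{L^2}+C\eps\to0 .
\]

By Lemma \ref{lln}(ii), $\eps\sum_jw_j^2\toP\pi\Lambda_T$. On $\{\pi\Lambda_T<D\}$, all indices are therefore retained, except with probability tending to zero. Replace $U$ by $Ue^{-\Psi}\mathbf 1_{\{\pi\Lambda_T<D\}}$, and then let $D\to\infty$. We obtain
\[
\E\Big[U\exp\Big(-\sum_if(X_i,y_i^n,q_i^n)\Big)\Big]\to\E\big[Ue^{-\Psi}\big].
\]
Since $e^{-\Psi}$ is the conditional Laplace functional of the marked Poisson process, and $R$ is arbitrary, the lemma follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BCP} V. Bally, L. Caramellino, P. Pigato, Tube estimates for diffusions under a local strong H\"ormander condition, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 55 (2019).
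\bibitem{El} O. Elerian, A note on the existence of a closed form conditional transition density for the Milstein scheme, working paper, Nuffield College, Oxford, 1998.
\bibitem{FO} M. Fukasawa, T. Ogihara, Malliavin calculus techniques for local asymptotic mixed normality and their application to degenerate diffusions, arXiv:2005.14599.
\bibitem{GJ} V. Genon-Catalot, J. Jacod, On the estimation of the diffusion coefficient for multi-dimensional diffusion processes, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 29 (1993).
\bibitem{GY} A. Gloter, N. Yoshida, Adaptive and non-adaptive estimation for degenerate diffusion processes, arXiv:2002.10164.
\bibitem{Go} E. Gobet, Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach, \emph{Bernoulli} 7 (2001).
\bibitem{H} M. Huzak, Estimating a class of diffusions from discrete observations via approximate maximum likelihood method, arXiv:1607.06699.
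\bibitem{HLV} M. Huzak, S. Lubura Strunjak, A. Vlahek \v Strok, An approximate maximum likelihood estimator of drift parameters in a multidimensional diffusion model, arXiv:2307.09199.
\bibitem{IBG} Y. Iguchi, A. Beskos, M. Graham, Parameter inference for degenerate diffusion processes, arXiv:2307.16485.
\bibitem{J97} J. Jacod, On continuous conditional Gaussian martingales and stable convergence in law, \emph{S\'eminaire de Probabilit\'es XXXI}, Springer, 1997.
\bibitem{J98} J. Jacod, Rates of convergence to the local time of a diffusion, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 34 (1998).
\bibitem{JS} J. Jacod, A. N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.
\bibitem{Jeg} P. Jeganathan, On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal, \emph{Sankhy\=a Ser. A} 44 (1982).
\bibitem{Jen} P. A. Jenkins, The mutual arrangement of Wright--Fisher diffusion path measures and its impact on parameter estimation, arXiv:2410.15955.
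\bibitem{KS} S. Kusuoka, D. Stroock, Applications of the Malliavin calculus, II, \emph{J. Fac. Sci. Univ. Tokyo Sect. IA Math.} 32 (1985).
\bibitem{LMT} A. Lejay, E. Mordecki, S. Torres, Is a Brownian motion skew?, \emph{Scand. J. Stat.} 41 (2014).
\bibitem{LH} S. Lubura Strunjak, M. Huzak, Local asymptotic mixed normality of approximate maximum likelihood estimator of drift parameters in diffusion model, \emph{Glas. Mat.} 52 (2017).
\bibitem{N} D. Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.
\bibitem{PY} J. Pitman, M. Yor, The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator, \emph{Ann. Probab.} 25 (1997).
\bibitem{RY} D. Revuz, M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.
\bibitem{SS} E. M. Stein, J. C. Stein, Stock price distributions with stochastic volatility: an analytic approach, \emph{Rev. Financ. Stud.} 4 (1991).
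\bibitem{WS} W. H. Wong, X. Shen, Probability inequalities for likelihood ratios and convergence rates of sieve MLEs, \emph{Ann. Statist.} 23 (1995).
\end{thebibliography}

\end{document}
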